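# Optimal Transdimensional Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transdimensional samplers and variational methods treat many models in one computation, so that work done for one model can be reused for the others. We determine how much can be reused when the models are coordinate subspaces of a common, well-conditioned, log-concave target. If the model space is closed under unions, the worst-case number of gradient evaluations for one posterior draw is the length $L$ of a minimum spanning tree of the model space. Learning the model weights to Kullback–Leibler error $\varepsilon$ costs $L/\varepsilon$. The upper and lower bounds match up to subpolynomial factors, provided that the model dimensions and the permitted prior log-odds exceed a polylogarithmic threshold. Inference over $d$ nested models costs $d^{1+o(1)}$ evaluations, the same as a single marginal likelihood. For arbitrary model spaces we give an adaptive algorithm whose convergence rate is an explicit functional of the posterior. We prove that this rate is locally optimal at every target, at all scales above a polylogarithmic one.

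## 1 Introduction

Bayesian model choice can be carried out within models, by estimating each marginal likelihood separately, or across models, in one computation on the union of the parameter spaces [1, 2]. Variational transdimensional inference (VTI), due to Davies, Mackinlay, Oliveira and Sisson [3], is an across-model method that trains one masked flow together with a distribution over models. Its authors ask whether models share information, how structural similarity should direct computation, and what convergence rates are possible. We answer these questions for log-concave targets by finding what the best algorithm can achieve.

Let $\mathcal M$ be a family of $M\ge2$ subsets of $[d]=\{1,\dots,d\}$. Model $m$ has dimension $d_m=|m|$ and parameter space $\Theta_m=\{\theta\in\mathbb R^d:\theta_i=0\text{ for }i\notin m\}$. The target is
$$\pi(m,\theta)\propto p(m)e^{-V(\theta)},\quad \theta\in\Theta_m,\qquad \pi(m)\propto p(m)Z_m,\qquad Z_m=\int_{\Theta_m}e^{-V}.$$
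The potential $V$ contains the likelihood and the priors on the coefficients. The known weights $p(m)>0$ contain the model prior and the normalizing constants of those priors. Write $\pi_m$, $\mathbb E_m$ and $\mu_m\in\mathbb R^d$ for the conditional law, expectation and mean in model $m$.

Fix $\kappa>1$. A $C^2$ potential $U$ is *admissible* if $I\preceq\nabla^2U\preceq\kappa I$. Let $\varepsilon\in(0,1)$, let $N\ge\max\{M,4\kappa d,1/\varepsilon,100\}$, and put $\Lambda=\log N$. The class $\mathcal V$ consists of all $V\in C^2(\mathbb R^d)$ that are admissible on each $\Theta_m$ and have $\|\nabla V(0)\|\le N$.

A *query* returns $V(\theta)$ and $\nabla V(\theta)$ at a chosen point. The *cost* of an algorithm is its expected number of queries. We study two tasks, each to be solved for every $V\in\mathcal V$.

- **Draw:** output $(m,\theta)$ with law within total variation $1/10$ of $\pi$.
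- **Weights:** output a distribution $q$ on $\mathcal M$ such that $D_{\rm KL}(q\|\pi)\le\varepsilon$ with probability at least $9/10$.

A joint variational approximation with KL error $\varepsilon$ solves Weights, by marginalization. Our lower bounds therefore apply to VTI with any architecture, as well as to reversible jump methods.

Constants $c,C$ depend only on $\kappa$ and on the margin $\delta$ of Section 3.2. We write $X\lesssim Y$ if $X\le C\Lambda^{C'}Y$ with $C'$ absolute.

**Background: the cost of one model.** Let $s\ge1$ be a number of queries that suffices to sample, with total variation error $N^{-C}$, from $e^{-U}$ for any admissible $U$ in dimension at most $d$ with $\|\nabla U(0)\|\le3N$. One can take $s\lesssim\sqrt d$ with polynomial running time [4].

Building on [5], Guo et al. [6, Theorem 1] show that for every fixed $\nu>0$, error $\eta$ is attained with $C_\nu\kappa(d+\kappa+\eta^{-1}+\|\nabla U(0)\|^2/\kappa)^\nu$ queries. Thus $s=N^{o(1)}$ in query complexity.

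Annealing estimates a $d$-dimensional normalizing constant to fixed accuracy from about $d$ samples, and $d^{1-o(1)}$ queries are necessary [7]. Applied to each model separately, it solves Weights at cost $N^{o(1)}\sum_md_m/\varepsilon$. We know of no better previous bound for the class $\mathcal V$.

**Contributions.** Section 2 identifies the distance that governs the cost of comparing two models. Section 3 gives an algorithm that learns this distance and allocates its effort by posterior mass (Theorem 3.1), and lower bounds that hold near every target (Theorem 3.2). Together they give the spanning tree law (Theorem 3.3). For $d$ nested models the cost falls from $d^2/\varepsilon$ to the optimal $d/\varepsilon$, up to factors $N^{o(1)}$ (Corollary 5.1). Proofs are in the appendices.

## 2 Formulating a distance between models

Define
$$D(m,m')^2=|m\triangle m'|+\|\mu_m-\mu_{m'}\|^2,\qquad \rho(m,m')=\min\bigl\{D(m,m'),\sqrt{d_m}+\sqrt{d_{m'}}\bigr\}.$$
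The two terms of the minimum correspond to bridging the models and to integrating them separately. Let
$$A(m,m')^2=\sum_{i\in m\triangle m'}\bigl(1+(\mu_{m,i}-\mu_{m',i})^2\bigr).$$
This is the number of births and deaths plus a Wald-type statistic for the affected coefficients.

**Lemma 2.1.** *(a) $\rho$ is a metric, and $|m\triangle m'|^{1/2}\le\rho(m,m')\le2\sqrt d$. (b) $A\le D\le CA$. (c) There is $c_0=c_0(\kappa)>0$ such that for all $m,m'$, some 1-Lipschitz $f$ satisfies $\mathbb E_mf-\mathbb E_{m'}f\ge c_0D(m,m')$.*

**Proposition 2.2.** *Suppose that vectors $\hat\mu_m\in\Theta_m$ with $\|\hat\mu_m-\mu_m\|_\infty\le1$ are given.*

*(a) A metric $\hat\rho$ with $\rho\le\hat\rho\le C\rho$ can be computed without queries.*

*(b) For $a>0$, one can estimate $\log(Z_m/Z_{m'})$ to within $a$, with failure probability $N^{-8}$, from*
$$C\Lambda\bigl(1+\rho(m,m')^2(a^{-1}+a^{-2})\bigr)$$
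*exact samples from admissible potentials.*

Lemma 2.1(b) says that the coordinates shared by two models cannot move much more than the unshared ones. This is why coordinatewise estimates of the means, which take only $C\Lambda$ samples per model, determine all distances up to a constant factor.

## 3 Formulating an optimal model weights distribution

A set of models is *$r$-separated* if its distinct members have $\rho\ge r$. Nonempty groups of models are $r$-separated if members of different groups have $\rho\ge r$. Write $\sum'$ for a sum with one largest term omitted, and let
$$\mathcal M_u=\{m:\pi(m)\ge e^{-u}\max\nolimits_{m'}\pi(m')\}.$$
Define
$$\mathcal C(\mathcal A)=\max\{r^2(|P|-1):P\subseteq\mathcal A\text{ is }r\text{-separated}\},\qquad \mathcal H=\sup_{u\ge1}\frac{\mathcal C(\mathcal M_u)}{u},$$
$$\mathcal J=\max\Bigl\{r\,{\sum_j}'\sqrt{\pi(G_j)}:\ \text{the groups }G_j\text{ are }r\text{-separated}\Bigr\}.$$
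Both maxima also run over $r$. Let $\mathcal J_R$ be the second maximum restricted to $r\ge R$.

### 3.1 Estimation via a tree of bridges

The algorithm has three stages.

1. Estimate the means and compute $\hat\rho$.
2. Remove negligible models by successively finer comparisons. This leaves weights that are correct up to a constant factor.
3. Join the remaining models by a tree of logarithmic depth. Estimate the Bayes factor on each edge, with effort proportional to its length times the square root of the mass below it.

**Theorem 3.1.** *For every $\mathcal M$, $p$ and $V\in\mathcal V$, this algorithm solves Weights at cost*
$$\lesssim s\,\bigl(M+\mathcal H+\mathcal J^2/\varepsilon\bigr),$$
*and solves Draw at cost $\lesssim s(M+\mathcal H)$. It queries only points of $\bigcup_m\Theta_m$, and needs no prior knowledge of $\rho$, $\mathcal H$ or $\mathcal J$.*

The terms $M+\mathcal H$ pay for the first two stages. After that, the KL error decreases as $\mathcal J^2/T$ in the number $T$ of samples, up to logarithms.

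### 3.2 Local lower bounds

Fix $\delta>0$. Call $V_0\in\mathcal V$ *interior* if $(1+\delta)I\preceq\nabla^2V_0\preceq(\kappa-\delta)I$ on each $\Theta_m$ and $\|\nabla V_0(0)\|\le N/2$.

**Definition 3.1.** A potential $V\in\mathcal V$ is a *twin* of $V_0$ if:

- $\|\nabla^2(V-V_0)\|_{\rm op}\le\delta$ everywhere;
- each posterior model probability changes by a factor of at most 2;
- each conditional mean moves by at most 1 in Euclidean norm.

Passing to a twin changes $\rho$ by a factor of at most 3. It therefore changes $\mathcal H$, $\mathcal J$ and the bound of Theorem 3.1 by constant factors. Put $R=C_R\Lambda^3$, where $C_R=C_R(\kappa,\delta)$ is sufficiently large.

**Theorem 3.2.** *Fix $\mathcal M$, $p$ and an interior $V_0$, and evaluate all quantities at $V_0$.*

*(a) If $\varepsilon\le c\,\mathcal J_R^2/(\Lambda^3(1+\mathcal H))$, every algorithm for Weights has cost $\gtrsim\mathcal J_R^2/\varepsilon$ on some twin of $V_0$.*

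*(b) Let $r\ge R$, and let $P$ be an $r$-separated set of models, each of probability at least $N^{-2}$. Every algorithm for Draw has cost $\gtrsim r^2(|P|-2)$ on some twin of $V_0$.*

Suppose that $\mathcal J_R\gtrsim\mathcal J$, as happens when distinct models are at least $R$ apart. Then $\mathcal J^2/T$ is the optimal local rate, up to a factor $N^{o(1)}$. The potential $V_0$ need not be Gaussian or have any product structure.

### 3.3 The spanning tree law

For $B\ge1$, let $\mathcal P_B$ be the set of weights with $|\log(p(m)/p(m'))|\le B|m\triangle m'|$ for all $m,m'$. Let $L_B$ be the length of a minimum spanning tree of $\mathcal M$ under the metric
$$c_B(m,m')=\min\{B|m\triangle m'|,\ d_m+d_{m'}\}.$$

**Theorem 3.3.** *Let $\mathcal M$ be closed under unions.*

*(a) For all $p\in\mathcal P_B$ and $V\in\mathcal V$, the algorithm solves Draw at cost $\lesssim sL_B$ and Weights at cost $\lesssim sL_B/\varepsilon$.*

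*(b) Take $\delta=(\kappa-1)/2$, and suppose that $B$ and all $d_m$ are at least $\kappa R^2$. For some $p\in\mathcal P_B$, every algorithm has worst-case cost $\gtrsim L_B$ for Draw, and $\gtrsim L_B/\varepsilon$ for Weights when $\varepsilon\le c$.*

Part (a) makes no assumption on the overlap of the conditional posteriors, or on the number of modes of $\pi(m)$. Its proof shows that two probable models with similar supports must have similar posteriors. Otherwise their union would be far more probable than one of them.

## 4 Related work

Davies et al. [3] prove convergence of surrogate model weights to the weights that are optimal for the current flow, assuming that the flow parameters converge. Those weights differ from $\pi(m)$ by the exponentiated variational gaps. Yin and Jiao [8] discuss this bias and build a variational family along a prescribed construction tree. Neither paper bounds the cost of approximating the true weights. Polynomial-time samplers over exponentially many models are known for sparse linear regression under statistical assumptions [9, 10], which is a different setting from ours.

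The closest complexity result is that of Ge, Lee and Lu [7] for one normalizing constant; see also [11, 12] on annealing. Their lower bound places random bumps in the cells of low-dimensional blocks of a Gaussian, and we borrow this device. The new difficulty is to perturb many groups of models independently through one shared potential, around an arbitrary target, while preserving the other evidences and the geometry. We do this with multiplicative perturbations of mean one and a second-moment argument.

Our pairwise estimator is path sampling [13] in the saturated space of Brooks, Giudici and Roberts [14]. Annealing between models also appears in [15, 16]. Xu [17] optimizes networks of pairwise free-energy estimates when the variance of each edge is given. We use ball carving and hierarchical clustering from [18, 19], successive elimination from [20], and Assouad's method [21].

## 5 Examples

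### 5.1 Bayesian order selection

Let $\mathcal M=\{[1],\dots,[d]\}$. Put a uniform prior on the order and standard normal priors on the active coefficients. Then $p(m)=(2\pi)^{-d_m/2}$, and $\mathcal V$ corresponds to convex negative log-likelihoods with Hessian at most $(\kappa-1)I$.

**Corollary 5.1.** *Draw can be solved at cost $\lesssim sd$ and Weights at cost $\lesssim sd/\varepsilon$. If $d\ge3R^2$ and $\varepsilon\le c$, every algorithm has worst-case cost $\gtrsim d$ and $\gtrsim d/\varepsilon$, respectively.*

The saving comes from the long edges of the tree. If only neighbouring orders are bridged, with $n$ samples each, the variance bound across the chain is $d/n$, which again gives $d^2/\varepsilon$ samples. A dyadic tree has about $d/h$ edges that span $h$ orders. Each costs about $h/\varepsilon$, so every level costs about $d/\varepsilon$.

### 5.2 Other model spaces

Suppose that $\mathcal M$ is closed under unions and connected by single births and deaths. Examples are the choice of several lag orders, and regression with interactions under strong heredity. Then $L_B\le B(M-1)$, so each model adds only $BN^{o(1)}$ to the cost of Draw, whatever its dimension.

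At the other extreme, if $B\ge2d$ then $L_B$ is within a factor 2 of $\sum_md_m$. Under the dimension condition of Theorem 3.3(b), separate estimation is then optimal in the worst case.

## 6 Discussion

Models share information even when their posteriors are mutually singular. The relevant quantity is the transport-type distance $\rho$, and the bridges exploit it by keeping each coefficient in the same coordinate across models.

Some restriction on the scale in Theorem 3.2 is needed. Consider the full model and its $d$ leave-one-out submodels, near a centred Gaussian. The Bayes factors are marginal densities at zero [22], so histograms of logarithmically many common samples estimate all of them to fixed accuracy.

We have not determined the local complexity below scale $R$. Nor do we prove that the term $M+\mathcal H$ is locally optimal when many models are extremely improbable. The dependence on $\kappa$ is not optimized. The bound $s=N^{o(1)}$ concerns queries, not running time. Finally, log-concavity excludes the mixture and neural likelihoods used in the experiments of [3].

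## A Analysis of a bridge between two models

We use the following standard facts about $\nu\propto e^{-U}$ with $U$ admissible [23, 24].

- **(F1)** $\operatorname{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$. If $f$ is 1-Lipschitz, then $\nu(|f-\mathbb E_\nu f|>x)\le2e^{-x^2/2}$.
- **(F2)** If $\nu'\propto e^{-U'}$ with $U'$ admissible, then $W_2(\nu,\nu')^2\le\mathbb E_{\nu'}\|\nabla U-\nabla U'\|^2$. This combines the Talagrand and log-Sobolev inequalities.
- **(F3)** The marginal of any $j$ coordinates is 1-strongly log-concave, with density at most $(\kappa/2\pi)^{j/2}$.
- **(F4)** $\mathbb E_\nu\|\nabla_JU\|^2\le\kappa|J|$ for each coordinate set $J$. A 1-strongly log-concave law on $\mathbb R^j$ with mode $y^*$ satisfies $\mathbb E\|y-y^*\|^2\le j$.

The density bound in (F3) holds for each conditional law, by comparison with a Gaussian at its mode, and hence for the marginal. Both parts of (F4) follow by integration by parts.

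*Proof of Lemma 2.1.* (a) $D$ is a Euclidean distance, and $m\mapsto\sqrt{d_m}$ is 1-Lipschitz for it. For any metric $D$ and nonnegative 1-Lipschitz $f$, the function $\min\{D(x,y),f(x)+f(y)\}$ satisfies the triangle inequality, by checking cases. This observation also covers $c_B$. The stated bounds follow from $|m\triangle m'|\le d_m+d_{m'}$ and $d_m\le d$.

(b) Clearly $A\le D$. Put $I=m\cap m'$ and $J=m\setminus m'$, and write points of $\Theta_m$ as $(x,y)\in\mathbb R^I\times\mathbb R^J$. The law $\pi_I$ is well defined even if $I\notin\mathcal M$. By (F1),
$$\mathbb E_m\|y\|^2\le\sum_{i\in J}(1+\mu_{m,i}^2)\le A^2.\tag{1}$$
The gradients of $V(\cdot,y)$ and $V(\cdot,0)$ differ by at most $\kappa\|y\|$. By (F2), the law of $x$ given $y$ is within $\kappa\|y\|$ of $\pi_I$ in $W_2$. Hence $\|\mu_m-\mu_I\|\le(1+\kappa)A$. The same holds for $m'$, so $D\le CA$.

(c) A linear $f$ gives the gap $\|\mu_m-\mu_{m'}\|$. If $j=|J|>0$, consider $f(\theta)=\|\theta_J\|$, which vanishes on $\Theta_{m'}$. A ball of radius $x$ in $\mathbb R^j$ has volume at most $(2\pi ex^2/j)^{j/2}$. So (F3) gives
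$$\pi_m(f\le x)\le(e\kappa x^2/j)^{j/2}.$$
Taking $x^2=j/(4e\kappa)$ yields $\mathbb E_mf\ge c\sqrt j$. Similarly, $-\|\theta_{m'\setminus m}\|$ gives a gap of $c|m'\setminus m|^{1/2}$. The largest of the three gaps is at least $c_0D$. ∎

*Proof of Proposition 2.2.* (a) Define $\hat A$ as $A$, with $\hat\mu$ in place of $\mu$. In each summand only one of the two means is nonzero, so $\hat A^2/A^2\in[1/3,3]$. Give each pair the length $C\min\{\hat A,\sqrt{d_m}+\sqrt{d_{m'}}\}$, with $C$ large enough that this is at least $\rho$. The resulting shortest-path metric is $\hat\rho$.

(b) Let $U_0,U_1$ be admissible. Put $G=U_1-U_0$ and $\nu_t\propto e^{-U_0-tG}$ for $t\in[0,1]$, and suppose that $\mathbb E_{\nu_1}\|\nabla G\|^2\le\sigma^2$. By (F2), $W_2(\nu_t,\nu_1)\le\sigma$. Since $\nabla G$ is $\kappa$-Lipschitz, (F1) gives
$$\operatorname{Var}_{\nu_t}G\le(1+\kappa)^2\sigma^2.$$
Moreover,
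$$\log\frac{\int e^{-U_1}}{\int e^{-U_0}}=-\int_0^1\mathbb E_{\nu_t}G\,dt,\qquad \frac d{dt}\mathbb E_{\nu_t}G=-\operatorname{Var}_{\nu_t}G.$$
Take independent $X_i\sim\nu_{i/n}$ for $1\le i\le n$. The estimator $-n^{-1}\sum_iG(X_i)$ has absolute bias and variance each at most $(1+\kappa)^2\sigma^2/n$. With $n=\lceil C\sigma^2(a^{-1}+a^{-2})\rceil$, its error is at most $a/2$ with probability $3/4$. A median of $C\Lambda$ repetitions reduces the failure probability to $N^{-8}/2$.

Apply this with $U_1=V|_{\Theta_m}$ and one of two choices of $U_0$.

- If $U_0(x,y)=V(x,0)+\|y\|^2/2$, then $\int e^{-U_0}=(2\pi)^{|J|/2}Z_I$. Here $\|\nabla_xG\|\le\kappa\|y\|$ and $\nabla_yG=\nabla_yV-y$. By (1) and (F4), we may take $\sigma=C\hat A$. This estimates $\log(Z_m/Z_I)$.
- If $U_0=\|\theta-\hat\mu_m\|^2/2$, then (F1) and (F4) allow $\sigma^2=Cd_m$. This estimates $\log Z_m$.

Do the same for $m'$ and subtract. Use whichever choice is cheaper for the pair. ∎

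## B Theoretical analysis of the model weights estimator

### B.1 Construction of the tree

Put $\ell=1+\log_2M\le2\Lambda$.

**Lemma B.1 (Ball carving).** *Let $t>0$. A metric space with at most $M$ points and positive weights can be partitioned into cells with the following properties. Each cell lies within $\ell t$ of its centre. Each cell has a core that contains the centre and carries at least half of the cell's weight. Distinct cores are more than $t$ apart. A heaviest point is a centre.*

*Proof.* Choose a heaviest remaining point. Let $w_i$ be the remaining weight within distance $it$ of it, and take the least $i\ge0$ with $w_{i+1}\le2w_i$. Since $w_i\le Mw_0$, we have $i\le\log_2M$. Among the remaining points, let the core be the ball of radius $it$ and the cell the ball of radius $(i+1)t$. Remove the cell and repeat. ∎

**Lemma B.2.** *Given $\hat\rho$, a set $\mathcal A\subseteq\mathcal M$ and positive weights $w$, one can construct a rooted tree on $\mathcal A$, of depth at most $C\Lambda$, such that*
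$$\sum_e\hat\rho_e^2\lesssim\mathcal C(\mathcal A).$$
*If $w\le C\pi$, then also $\sum_e\hat\rho_e\sqrt{w_e}\lesssim\mathcal J$. Here $\hat\rho_e$ is the length of edge $e$, and $w_e$ is the total weight below it.*

*Proof.* Let $X_0=\mathcal A$ and $t_i=(8\ell)^i$. At step $i$, carve $(X_i,\hat\rho)$ at scale $t_i$. Attach every noncentral node to its centre, and give each centre the weight of its cell. Let $X_{i+1}$ be the set of centres. One node remains after $C\Lambda$ steps, and each step adds at most one to the depth.

Step $i$ creates at most $|X_i|-1$ edges, each of length at most $\ell t_i$. The points of $X_i$ are at least $t_i/(8\ell)$ apart. So the squared lengths from this step sum to at most $C\ell^4\mathcal C(\mathcal A)$.

Before step $i$, every model is within $\sum_{h<i}\ell t_h\le t_i/7$ of its ancestor in $X_i$. For $x\in X_i$ with $i\ge1$, let $G_x$ consist of the models whose ancestor in $X_{i-1}$ lies in the core of $x$. For $i=0$, let $G_x=\{x\}$. These groups are at least $t_i/(16\ell)$ apart in $\hat\rho$, and $G_x$ carries at least half the weight of $x$.

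A heaviest node of $X_i$ is not attached to a parent at step $i$. Also, $\sum'$ is nondecreasing in each term. The edges of step $i$ therefore satisfy
$$\sum_e\hat\rho_e\sqrt{w_e}\le C\ell t_i\,{\sum_{x\in X_i}}'\sqrt{\pi(G_x)}\le C\ell^2\mathcal J.$$
Sum both bounds over the steps. ∎

**Lemma B.3.** *$\mathcal J\le1+2\sqrt{\Lambda\mathcal H}$.*

*Proof.* Fix at least two $r$-separated groups. Those that miss $\mathcal M_{4\Lambda}$ contribute at most $rMN^{-2}\le1$. If $n\ge1$ groups meet $\mathcal M_{4\Lambda}$, then $r^2(n-1)\le4\Lambda\mathcal H$. By Cauchy–Schwarz, any $n-1$ of them contribute at most $r\sqrt{n-1}$. ∎

### B.2 Convergence guarantees

*Proof of Theorem 3.1.* First assume that samples are exact and that all estimates meet their tolerances. By (F1), averaging $C\Lambda$ samples per model gives the vectors $\hat\mu_m$ of Proposition 2.2.

*Screening.* For any $\mathcal A$ and $a\ge1$, build the tree of Lemma B.2 with equal weights. Let $h\le C\Lambda$ bound its depth, and estimate each edge to within $a/h$. Summing along paths and adding $\log p(m)$ gives values $f(m)$ within $a$ of $\log\pi(m)$, up to a common constant. This takes $\lesssim M+\mathcal C(\mathcal A)/a$ samples.

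Put $\tau=\log(4M/\varepsilon)$. Start with $\mathcal A=\mathcal M$, and let $a$ be the least power of two that is at least $d$. Compute $f$, retain the models with $f(m)\ge\max f-2a-\tau$, and halve $a$. Stop after the round with $a=1$. After a round with tolerance $a$,
$$\mathcal M_\tau\subseteq\mathcal A\subseteq\mathcal M_{4a+\tau}.$$
In the first round, $\mathcal C(\mathcal A)/a\le4M$. In each later round,
$$\mathcal C(\mathcal A)/a\le\mathcal C(\mathcal M_{8a+\tau})/a\le(8+\tau)\mathcal H.$$
Screening therefore uses $\lesssim M+\mathcal H$ samples.

At the end, $\pi(\mathcal A)\ge1-\varepsilon/4$ and $\mathcal C(\mathcal A)\lesssim\mathcal H$. The distribution $w\propto e^f$ on $\mathcal A$ is within a factor $e^2$ of $\pi_{\mathcal A}=\pi(\cdot\mid\mathcal A)$.

*Refinement.* Build the tree with weights $w$. Put $X=\sum_e\hat\rho_e\sqrt{w_e}\lesssim\mathcal J$, and estimate edge $e$ to within $a_e$, where
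$$a_e^2=\min\Bigl\{\frac1{h^2},\ \frac{\varepsilon\hat\rho_e}{100\,hX\sqrt{w_e}}\Bigr\}.$$
The number of samples is
$$\lesssim M+\sum_e\hat\rho_e^2+X^2/\varepsilon\lesssim M+\mathcal H+\mathcal J^2/\varepsilon.$$

The resulting weights on $\mathcal A$ are $q\propto\pi_{\mathcal A}e^{x}$, where $x(m)$ is the total error along the path to $m$. We have $|x|\le1$. By Cauchy–Schwarz along each path,
$$\sum_mw(m)x(m)^2\le h\sum_ew_ea_e^2\le\varepsilon/100.$$
Let $q_t\propto\pi_{\mathcal A}e^{tx}$. Then $q_t\le e^4w$ for $t\in[0,1]$, so
$$D_{\rm KL}(q\|\pi)=\int_0^1t\operatorname{Var}_{q_t}(x)\,dt-\log\pi(\mathcal A)\le\frac{e^4\varepsilon}{200}+\frac\varepsilon2\le\varepsilon.$$

*Failures and approximate samples.* There are at most $N^3$ estimates, each failing with probability at most $N^{-8}$. On every execution $\hat\rho\le C\sqrt d$, so the number of samples is always $\lesssim M^2d/\varepsilon\le N^4$.

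Replace each exact sample by a call to the sampler of Section 1, stopped after $s$ evaluations of its potential. Each evaluation takes at most two queries. With sampler error $N^{-C}$, the exact and approximate runs can be coupled to agree with probability $1-N^{-5}$. The exceptional events thus have probability at most $2N^{-5}$ and add $\lesssim s$ to the expected cost.

For Draw, take $\varepsilon=1/100$, choose $m\sim q$, and sample from $\pi_m$. By Pinsker's inequality the total variation error is below $1/10$. Lemma B.3 gives the stated cost. ∎

## C Theoretical analysis of the lower bounds

Unmarked quantities in this appendix refer to the interior potential $V_0$. A superscript $V$ marks those of another potential.

### C.1 Hidden changes of evidence

**Lemma C.1.** *For nonempty $S\subseteq\mathbb R^d$ and $x>0$, there is a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $S$, vanishes at distance at least $x$ from $S$, and satisfies $\|\nabla\chi\|\le C/x$ and $\|\nabla^2\chi\|_{\rm op}\le C/x^2$. The constant is absolute.*

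*Proof.* By the Lasry–Lions theorem [25], for each $h>0$ a bounded 1-Lipschitz function on a Hilbert space is uniformly within $Ch$ of a 1-Lipschitz function with $C/h$-Lipschitz gradient. Apply this to $\min\{\operatorname{dist}(\cdot,S),x\}$ and mollify, with total error at most $x/5$. Compose with a smooth step that equals 1 below $x/4$ and 0 above $3x/4$. ∎

**Lemma C.2.** *Let $r\ge R$ and $0<a\le16\Lambda$. Let $G_1,\dots,G_n$ be $r$-separated groups whose members all have $d_m\ge r^2/4$. For each $v\in\{0,1\}^n$ there is a law $\mathbb P_v$ on $\mathcal V$ under which, with probability at least $0.99$, the ratios $z_m=Z_m^V/Z_m$ and the potential $V$ satisfy the following.*

1. *$|z_m-1|\le N^{-9}$ for every $m$ at $\rho$-distance at least $r/2$ from all $G_j$ with $v_j=1$.*
2. *If $v_j=1$, then $\sum_{m\in G_j}\pi(m)z_m\ge\pi(G_j)\bigl(1+(e^{a/4}-1)/6-N^{-9}\bigr)$.*
3. *If $a\le1/2$ or $v=0$, then $V$ is a twin of $V_0$.*

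*Moreover, let $Q_v$ be the law of the transcript and output of an algorithm that makes at most $T$ queries to $V\sim\mathbb P_v$. If $v^{(j)}$ denotes $v$ with bit $j$ flipped, then*
$$\sum_{j=1}^nD_{\rm KL}(Q_v\|Q_{v^{(j)}})\lesssim a^2T/r^2.\tag{2}$$

*Proof.* **Step 1: disjoint regions.** Put $t=r/(20\ell)$. Carve each $G_j$ at scale $t$, using the metric $D$ and weights $\pi$. Each core $K$ lies within $r/20$ of its centre $m_K$. All cores are at least $t$ apart, and those in $G_j$ carry at least half its mass. Call $m$ *near* $K$ if $D(m,K)<t$.

Fix one function from Lemma 2.1(c) for each ordered pair of models. Let $T_m\subseteq\mathbb R^d$ be the set on which all these functions are within $c_0t/4$ of their means under $\pi_m$. By (F1) and the choice of $R$,
$$\pi_m(T_m^c)\le2M^2e^{-c_0^2t^2/32}\le N^{-100}.\tag{3}$$
If $D(m,m')\ge t$, the sets $T_m$ and $T_{m'}$ are at least $c_0t/2$ apart.

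Apply Lemma C.1 to $\bigcup_{m\in K}T_m$ with $x=c_0t/8$, obtaining $\chi_K$. These functions have disjoint closed supports. Also, $\chi_K=0$ on $T_m$ unless $m$ is near $K$.

**Step 2: blocks.** Put $k=\lceil1000\Lambda\rceil$ and $b=\lfloor r^2/(4k)\rfloor$. For each $K$, choose $b$ disjoint blocks of $k$ coordinates uniformly from $m_K$.

If $m$ is near $K$, then $|m_K\setminus m|\le r^2/100\le d_{m_K}/25$. A given block therefore has at least $k/2$ coordinates outside $m$ with probability at most $2^k25^{-k/2}$. By a union bound, we can fix the blocks so that every model near $K$ contains at least half of each block of $K$. Write $\theta_{K,i}\in\mathbb R^k$ for the coordinates in block $i$.

**Step 3: bumps.** Tile $\mathbb R^k$ by half-open cubes of side $\kappa^{-1/2}$, one of them centred at 0. Choose a smooth periodic $\omega:\mathbb R\to[0,1]$ that vanishes near the endpoints of the corresponding intervals, and equals 1 at distance at least $\kappa^{-1/2}/(24k)$ from them. We can arrange that $|\omega'|\le Ck$ and $|\omega''|\le Ck^2$. Then $\varphi(y)=\prod_{l=1}^k\omega(y_l)$ satisfies
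$$\|\nabla\varphi\|\le Ck^{3/2},\qquad\|\nabla^2\varphi\|_{\rm op}\le Ck^3.$$

A unimodal density $g$ satisfies $\sum_{z\in\mathbb Z}g(x+zh)\le1/h+2\sup g$. By (F3), an active coordinate therefore has $\omega\ne1$ with probability at most $1/(4k)$. An inactive coordinate has $\omega=1$. So each block has $\varphi=1$ with probability at least $3/4$, and Markov's inequality gives
$$\pi_m\bigl(\varphi(\theta_{K,i})=1\text{ for at least }b/2\text{ indices }i\bigr)\ge1/2.\tag{4}$$

**Step 4: the perturbation.** Let $\gamma=c/\Lambda^3\le1/2$ and $\beta=a/(\gamma b)$. The constant $c$ is fixed below, independently of $C_R$. Since $b\ge r^2/(8k)$, taking $C_R$ large ensures that $\beta\le1/2$.

Assign an independent sign to every triple of a core, a block and a cube. For cores in $G_j$, the signs have mean $\beta v_j$. Let $\sigma_{K,i}(\theta)$ be the sign of the cube containing $\theta_{K,i}$, and set
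$$u_{K,i}(\theta)=\chi_K(\theta)\sigma_{K,i}(\theta)\varphi(\theta_{K,i}),\qquad F=\prod_K\prod_{i=1}^b(1+\gamma u_{K,i}),\qquad V=V_0-\log F.$$
Each $u_{K,i}$ is smooth, because $\varphi$ vanishes near the cube boundaries.

At any point, at most one core contributes. For a unit vector $\xi$ with components $\xi_i$ in the blocks of that core,
$$|\partial_\xi u_{K,i}|\le C(t^{-1}+k^{3/2}\|\xi_i\|),\qquad|\partial_\xi^2u_{K,i}|\le C(t^{-2}+k^3\|\xi_i\|^2).$$
Now $\sum_i\|\xi_i\|^2\le1$, $b\le r^2$ and $t\ge r/(40\Lambda)$. Hence
$$\|\nabla^2\log F\|_{\rm op}\le C\gamma(b/t^2+k^3)\le C\gamma\Lambda^3,\qquad\|\nabla\log F\|\le C\gamma\Lambda^{3/2}r.$$
Choose $c$ so that these are at most $\delta$ and $r$, respectively. Since $r\le2\sqrt d\le N/2$, every realization of $V$ lies in $\mathcal V$.

**Step 5: the averaged perturbation.** Let $\bar F$ be the expectation of $F$ over the signs. On the support of $\chi_K$, with $K\subseteq G_j$,
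$$\bar F(\theta)=\prod_{i=1}^b\Bigl(1+\frac{av_j}b\chi_K(\theta)\varphi(\theta_{K,i})\Bigr).$$
Elsewhere $\bar F=1$. In particular, $1\le\bar F\le e^a\le N^{16}$.

For $m$ as in claim 1, $\bar F=1$ on $T_m$. So (3) gives
$$1\le\mathbb E_m\bar F\le1+N^{-84}.\tag{5}$$
Suppose instead that $m$ lies in a core of $G_j$ and $v_j=1$. By (3) and (4), with $\pi_m$-probability at least $1/3$ we have $\bar F\ge(1+a/b)^{b/2}\ge e^{a/4}$. Thus
$$\mathbb E_m\bar F\ge1+(e^{a/4}-1)/3.\tag{6}$$

**Step 6: concentration over the signs.** Fix $m$, and let $\psi$ be either 1 or a centred coordinate $\theta_l-\mu_{m,l}$. Then $\mathbb E_m\psi^2\le1$. We bound $\mathbb E_m[\psi(F-\bar F)]$.

By (3) and Cauchy–Schwarz, the contribution of $T_m^c$ has expected absolute value at most $2N^{16}N^{-50}$.

For the contribution of $T_m$, take independent $\theta,\theta'\sim\pi_m$. On $T_m\times T_m$, the covariance of $F(\theta)$ and $F(\theta')$ over the signs vanishes unless both points lie in the support of the same $\chi_K$, with $m$ near $K$. Let $Y_K$ count the blocks of $K$ in which the two points share a cube. For a sign $\sigma$ of mean $\beta'\ge0$ and $x,x'\in[0,1/2]$,
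$$\mathbb E(1+x\sigma)(1+x'\sigma)=(1+x\beta')(1+x'\beta')+xx'(1-\beta'^2).$$
Each shared cube thus multiplies the product of the means by a factor in $[1,2]$. The covariance lies between 0 and $N^{32}(2^{Y_K}-1)$.

Given $\theta'$, sharing cubes in $j$ specified blocks confines at least $jk/2$ active coordinates of $\theta$ to intervals of length $\kappa^{-1/2}$. By (F3), this has probability at most $2^{-jk/2}$. Expanding $4^{Y_K}$ over subsets of blocks gives
$$\mathbb E(2^{Y_K}-1)^2\le\mathbb E4^{Y_K}-1\le(1+3\cdot2^{-k/2})^b-1\le N^{-300}.$$
There are at most $M$ cores. By Cauchy–Schwarz, the contribution of $T_m$, which has mean zero, has variance at most $MN^{32}N^{-150}$.

Markov's inequality and a union bound now show that, with probability at least $0.99$,
$$|\mathbb E_m[\psi(F-\bar F)]|\le N^{-10}\quad\text{for all }m\text{ and }\psi.\tag{7}$$

Since $z_m=\mathbb E_mF$, claim 1 follows from (5) and (7). Claim 2 follows from (6), (7) and $\bar F\ge1$, because the cores carry half the mass of $G_j$.

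Under the hypothesis of claim 3, $1\le\bar F\le e^{1/2}$. Hence all $z_m$ are within a factor 2 of each other, which controls the model probabilities. Also,
$$\mu_m^V-\mu_m=\mathbb E_m[(\theta-\mu_m)F]/z_m.$$
By (F1) and (7), the numerator has norm at most $(\operatorname{Var}_m\bar F)^{1/2}+\sqrt d\,N^{-10}<1/2$. Since $z_m>1/2$, claim 3 follows.

**Step 7: information.** Strengthen the oracle so that a query in the support of $\chi_K$ reveals the $b$ signs of its cubes. These determine $V$ near the query point. The divergence between signs of means 0 and $\beta$ is at most $2\beta^2$ in either order.

By the chain rule, $D_{\rm KL}(Q_v\|Q_{v^{(j)}})$ is at most $2\beta^2$ times the $\mathbb P_v$-expected number of distinct revealed signs that belong to $G_j$. Summing over $j$ gives at most
$$2\beta^2bT=\frac{2a^2T}{\gamma^2b}\lesssim\frac{a^2T}{r^2}.\qquad∎$$

### C.2 From testing to inference

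In both propositions below, $r\ge R$, and $T$ is an upper bound on the algorithm's cost over all twins of $V_0$. We stop the algorithm if it attempts more than $100T$ queries. On a twin, this happens with probability at most $0.01$.

**Proposition C.3.** *Let $G_0,\dots,G_n$ be $r$-separated, with $\pi(G_0)\ge nw$. For $j\ge1$, suppose that $\pi(G_j)\ge w$ and that all members of $G_j$ have $d_m\ge r^2/4$. If $\varepsilon\le10^{-9}nw$, every algorithm for Weights has $T\gtrsim r^2n^2w/\varepsilon$.*

*Proof.* Apply Lemma C.2 to $G_1,\dots,G_n$, with $v$ uniform and $a^2=3\cdot10^7\varepsilon/(nw)$. Then $N^{-1/2}\le a\le1/2$. With probability at least $0.88$, claims 1–3 hold and the stopped algorithm returns $q$ with $D_{\rm KL}(q\|\pi^V)\le\varepsilon$. Work on this event.

For a distribution $\lambda$ on $\mathcal M$, put
$$x_j(\lambda)=\frac{\lambda(G_j)/\pi(G_j)}{\lambda(G_0)/\pi(G_0)}.$$
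Claims 1 and 2 give $x_j(\pi^V)\le1+a/100$ if $v_j=0$, and $x_j(\pi^V)\ge1+3a/100$ if $v_j=1$. Guess that $v_j=1$ exactly when $x_j(q)\ge1+a/50$.

Call a group $G$ *bad* if $|q(G)/\pi^V(G)-1|>a/400$. The guess for $j$ is correct unless $G_0$ or $G_j$ is bad. By data processing and the Hellinger bound on KL divergence,
$$\varepsilon\ge\sum_{j=0}^n\Bigl(\sqrt{q(G_j)}-\sqrt{\pi^V(G_j)}\Bigr)^2.$$
A bad group $G$ contributes at least $\tfrac12\pi(G)(a/1200)^2>10\varepsilon\pi(G)/(nw)$. So $G_0$ is not bad, and at most $n/10$ other groups are.

The expected fraction of wrong guesses is therefore at most $0.22$. It is also at least $(1-\bar\Delta)/2$, where $\bar\Delta$ is the average over $v$ and $j$ of the total variation distance between $Q_v$ and $Q_{v^{(j)}}$. Hence $\bar\Delta\ge0.56$. By the Pinsker and Jensen inequalities, the average KL divergence is at least $1/2$. Now (2) gives $n\lesssim a^2T/r^2$. ∎

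**Proposition C.4.** *Let $m_1,\dots,m_n$ be $r$-separated, with $d_{m_j}\ge r^2/4$ and $\pi(m_j)\ge N^{-2}$. Suppose that each ball $E_j=\{m:\rho(m,m_j)<r/2\}$ has mass at most $1/2$. Then every algorithm for Draw has $T\gtrsim r^2n$.*

*Proof.* Apply Lemma C.2 with $G_j=\{m_j\}$ and $a=16\Lambda$. Consider the event that the algorithm finishes within its budget and outputs a model outside $E_j$.

When $v=0$, claim 1 gives $\pi^V(E_j^c)\ge0.49$. The event then has probability at least $0.49-0.1-0.02=0.37$.

When only bit $j$ is set, claim 2 gives $z_{m_j}\ge N^4/6$. Together with claim 1, this gives $\pi^V(E_j^c)\le7N^{-2}$. The event then has probability at most $0.12$.

By Pinsker's inequality, each term of (2) at $v=0$ is at least $1/8$. Hence $n\lesssim T/r^2$. ∎

*Proof of Theorem 3.2.* Two models with dimensions below $r^2/4$ have $\rho<r$. So at most one group of an $r$-separated family contains such a model.

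(a) Choose $r\ge R$ and groups attaining $\mathcal J_R$, and set aside a heaviest group. Groups of mass below $N^{-6}$ contribute at most $rMN^{-3}\le\sqrt\varepsilon\le\mathcal J_R/2$. Divide the rest into $C\Lambda$ dyadic classes by mass. Some class consists of $n\ge1$ groups with masses in $[w,2w)$ and
$$r^2n^2w\ge\mathcal J_R^2/(C\Lambda^2).$$
These groups and the heaviest one all meet $\mathcal M_{7\Lambda}$, so $r^2n\le7\Lambda\mathcal H$. By the hypothesis on $\varepsilon$,
$$nw\ge\mathcal J_R^2/(C\Lambda^3\mathcal H)\ge2\cdot10^9\varepsilon.$$
Of these $n+1$ groups, select $\lceil n/2\rceil$ whose members all have dimension at least $r^2/4$. Let $G_0$ be the union of the others, so that $\pi(G_0)\ge\lceil n/2\rceil w$. Proposition C.3 gives the claim.

(b) The open balls of radius $r/2$ about the points of $P$ are disjoint, so at most one has mass above $1/2$. After removing at most two points, Proposition C.4 applies. ∎

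## D Analysis of the spanning tree law

Let $W$ be the maximum of $h(|P|-1)$ over $h$ and sets $P\subseteq\mathcal M$ that are $h$-separated for $c_B$. Then
$$W/2\le L_B\le C\Lambda W.\tag{8}$$
For the first inequality, traverse a minimum spanning tree twice and shortcut to a tour of $P$. For the second, let $P_0=\mathcal M$, and let $P_{i+1}$ be a maximal $2^{i+1}$-separated subset of $P_i$. Joining each removed point to a nearest retained point costs at most $2^{i+1}(|P_i|-1)\le2W$. Since $1\le c_B\le2d$ on distinct models, there are at most $C\Lambda$ levels.

*Proof of Theorem 3.3.* (a) Let $u\ge1$ and $m,m'\in\mathcal M_u$. Put $\bar m=m\cup m'\in\mathcal M$, $J=\bar m\setminus m$ and $j=|J|$. If $j>0$, let $g$ be the marginal density of $\theta_J$ under $\pi_{\bar m}$, with mode $y^*$. By (F3),
$$e^{-u-Bj}\le\frac{\pi(m)p(\bar m)}{\pi(\bar m)p(m)}=\frac{Z_m}{Z_{\bar m}}=g(0)\le\kappa^{j/2}e^{-\|y^*\|^2/2}.$$
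So $\|y^*\|^2\le C(u+Bj)$. By (F4) and Lemma 2.1(b), $D(m,\bar m)^2\le C(u+Bj)$. This bound is trivial if $j=0$.

The same argument applies to $m'$. Since also $\rho^2\le2(d_m+d_{m'})$, we obtain a constant $C_1$ such that
$$\rho(m,m')^2\le C_1\bigl(u+c_B(m,m')\bigr).$$

Let $P\subseteq\mathcal M_u$ be $r$-separated. If $r^2\le2C_1u$, then $r^2(|P|-1)\le2C_1uL_B$, because $M-1\le L_B$. Otherwise $P$ is $r^2/(2C_1)$-separated for $c_B$, and (8) gives $r^2(|P|-1)\le4C_1L_B$.

Thus $\mathcal H\le CL_B$, and Lemma B.3 gives $\mathcal J^2\lesssim L_B$. Apply Theorem 3.1.

(b) Replacing $B$ by $\min\{B,2d\}$ leaves $c_B$ unchanged and shrinks $\mathcal P_B$. We may therefore assume $\kappa R^2\le B\le2d$.

Choose $P=\{m_0,\dots,m_n\}$ attaining $W$, with minimum distance $h\ge\kappa R^2$. Label it so that $m_0$ has the smallest dimension. Then $d_{m_j}\ge h/2$ for $j\ge1$. Set
$$V_0(\theta)=\frac{\kappa_0}2\|\theta-x\mathbf 1\|^2,\qquad\kappa_0=\frac{1+\kappa}2,\tag{9}$$
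with $\kappa_0x^2=B$. This potential is interior, because $\|\nabla V_0(0)\|=\sqrt{\kappa_0Bd}\le N/2$. It has $D^2=(1+x^2)|m\triangle m'|$, so $\rho^2\ge c_B/\kappa$. Hence $P$ is $r$-separated with $r=\sqrt{h/\kappa}\ge R$.

Prescribe probability $1/(4n)$ for each of $m_1,\dots,m_n$, and probability $1/(4M)$ for each model outside $P$. Give the remainder, which is at least $1/2$, to $m_0$. These probabilities are realized by $p(m)=\pi(m)/Z_m$.

The function $\log Z_m$ is affine in $d_m$, with slope
$$\tfrac12\kappa_0x^2+\tfrac12\log(2\pi/\kappa_0).\tag{10}$$
Also, $|\log(\pi(m)/\pi(m'))|\le\log(4M)$. As $B\ge\kappa R^2$, it follows that $p\in\mathcal P_B$.

Proposition C.4 applies, since each $E_j$ excludes $m_0$. Proposition C.3 applies with singleton groups and $w=1/(4n)$. They give costs $\gtrsim r^2n$ and $\gtrsim r^2n/\varepsilon$. Finally, $r^2n=W/\kappa\gtrsim L_B$ by (8). ∎

*Proof of Corollary 5.1.* Here $p\in\mathcal P_1$ and $L_1=d-1$, so Theorem 3.3(a) gives the upper bounds.

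For the lower bounds, use (9) with $\kappa_0x^2=\log\kappa_0$. This potential is interior for $\delta=(\kappa-1)/2$. By (10), the posterior over orders is uniform.

For Weights, apply Proposition C.3 with $n=1$, $w=1/4$, $r^2=d/3$, $G_0=\{m:d_m\le d/3\}$ and $G_1=\{m:d_m\ge2d/3\}$.

For Draw, apply Proposition C.4 with $n=1$, $m_1=[d]$ and $r^2=d$. By Lemma 2.1(a), the ball $E_1$ contains at most $d/4+1\le d/2$ models, as required. ∎
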